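# RECOVERING OPTIMAL PASS@K AFTER DIVERSITY COLLAPSE IN LINEAR REASONING MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Supervised finetuning (SFT) drives a reasoning model toward one trace per question, so that extra rollouts stop helping. We determine how much Pass@k can be recovered, and by which decoders, when logits are linear in fixed, known features and the $n$ demonstrations are separable with margin $1/B$. Our procedure has no parameters. It averages max-margin SFT checkpoints trained on growing portions of the data, then explores the prefixes that require the least change in the weights. Its Pass@k error is at most $B^2/(n\Delta_k^2)$, where $\Delta_k$ is a geometric quantity of the reasoning trees.

For every family of trees closed under rotation and pruning, this bound is minimax optimal under exact-match verification, up to absolute constant factors in the error, in $k$ and in $B$. For bounded features of fixed rank $m+1$ along each trace, it gives the power law $k^{-2/m}$, which Gaussian weight noise also attains. In contrast, already at rank two, a decoder that reads only the logits of one weight vector gains at most a constant factor in the worst case until $k$ is exponential in the trace length. This includes the top-$k$ answer oracle. Finally, an exponentially large example shows that the averaging cannot be dropped, whatever the decoder.

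## 1 INTRODUCTION

When a verifier is available, a reasoning model is judged by Pass@k, the chance that one of $k$ attempts succeeds. SFT can raise Pass@1 while lowering Pass@k (Cobbe et al., 2021). *Assessing Diversity Collapse in Reasoning* (Anonymous; see also Dang et al., 2025) traces this to the model concentrating on a single trace. It finds that temperature, top-k, nucleus and min-p sampling fall well short of an oracle that returns the model's $k$ most probable answers, and that interpolating checkpoints helps. It asks for better decoders. Three questions lie behind that request. What Pass@k can be learned from the data at all? Which decoder attains it? Does the final checkpoint still hold the necessary information?

In this paper, we answer these questions in the worst case for linear autoregressive models with a margin, the setting of Mousavi-Hosseini & Erdogdu (2026). The distribution-free bounds we know for such models improve at most logarithmically in $k$ (Appendix A). First, we show that Pass@k is controlled by the distance from the current weights to weights that produce the correct trace. This yields one decoder that is optimal, up to constants in the error, $k$ and $B$, for every family of reasoning trees closed under rotation and pruning (Theorem 3.2). It follows only $k$ paths, while the lower bound allows complete foresight. Next, we compute the resulting scaling laws for two families and show that weight noise attains them (Corollary 3.3, Theorem 4.1). We then prove that no decoder reading only one model's logits can do the same, so the answer oracle is not the ceiling (Theorem 5.1). Finally, we bound what the last checkpoint retains and show what it can lose (Theorems 6.1 and 6.2).

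## 2 Pass@k and Distance in Weight Space

A prompt $x$ is a finite rooted tree whose nodes are prefixes and whose leaves are traces. Each non-root node $s$ has a feature $\phi(s)\in\ell^2$. Under weights $\theta$, the last token of $s$ has logit $\langle\theta,\phi(s)\rangle$. Features may depend arbitrarily on the prompt and the prefix, so this covers training the last layer of any frozen network.

The *comparisons* $\Psi(s)$ are the vectors $\phi(u)-\phi(u')$, where $u$ is a non-root node on the path to $s$ (including $s$) and $u'$ is a sibling of $u$. Define

$$K(s)=\{w:\langle w,\psi\rangle\ge1\text{ for all }\psi\in\Psi(s)\},\qquad d_\theta(s)=\operatorname{dist}(\theta,K(s)).$$

Weights in $K(s)$ *certify* $s$. We call $d_\theta(s)$ the *cost* of $s$, and it is infinite if $K(s)$ is empty. Two nodes are *incomparable* if neither is an ancestor of the other. A tree is *normalized* if all its comparisons have norm at most 1.

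**Weight-space search.** The first rollout starts at the root. Each later rollout starts at a cheapest unvisited node whose parent has been visited. A rollout moves to a cheapest child until it reaches a leaf, which it outputs.

Ties are broken by a fixed rule. Each cost is a convex quadratic program, and the search reads features only at visited nodes and their siblings.

**Proposition 2.1.** *If a trace $y$ is not among the first $k$ outputs, then the tree has $k+1$ pairwise incomparable nodes of cost at most $d_\theta(y)$.*

The proof is in Appendix B. For a family $\mathcal T$ of trees and $B>0$, we accordingly define the *branching radius*

$$\Delta_k=\inf\{\Delta:\ \text{for some }x\in\mathcal T\text{ and }\|\theta\|\le B,\ x\text{ has }k+1\text{ pairwise incomparable nodes with }d_\theta\le\Delta\},$$

with $\inf\emptyset=\infty$. If $\|\theta\|\le B$, the search can miss $y$ only when $d_\theta(y)\ge\Delta_k$.

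## 3 Optimal Pass@k after SFT

Training pairs $(x_1,y_1),\dots,(x_n,y_n)$ and a test pair $(x,y)$ are drawn i.i.d. from $\mathcal D$. We call $\mathcal D$ *$B$-realizable* if some $\theta^*$ with $\|\theta^*\|\le B$ certifies $y$ almost surely.

Let $\mathrm{err}_k$ be the probability, over all randomness, that $y$ is not among $k$ outputs. For any verifier that accepts $y$, expected Pass@k is at least $1-\mathrm{err}_k$. Equality holds for the exact-match verifier, to which our lower bounds refer.

The minimax error $R_k(\mathcal T,B,n)$ is the smallest achievable worst-case $\mathrm{err}_k$ over $B$-realizable distributions on $\mathcal T$. It allows any procedure that sees the training set and the entire test tree. Below, $c$ and $C$ denote positive absolute constants.

On separable data, gradient flow on cross-entropy diverges in norm along the max-margin direction (Soudry et al., 2018; Lyu & Li, 2020). Apart from ties, sampling then collapses to the greedy trace. We therefore represent converged SFT on the first $t$ examples, and the average of these checkpoints, by

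$$\hat\theta_t=\arg\min\{\|w\|:w\in K(y_1)\cap\dots\cap K(y_t)\},\qquad \hat\theta_0=0,\qquad\bar\theta=\frac1{n+1}\sum_{t=0}^n\hat\theta_t .$$

**Proposition 3.1.** *If $\mathcal D$ is $B$-realizable, then $\bar\theta$ and all $\hat\theta_t$ are within distance $B$ of both $0$ and $\theta^*$, and*

$$\mathbb E\,d_{\bar\theta}(y)^2\le\frac{B^2}{n+1}.$$

Call $\mathcal T$ *closed* if it is preserved by rotation (applying a linear isometry to all features) and by pruning (deleting all descendants of a node).

**Theorem 3.2 (Optimal Pass@k).** *Let $B>0$ and $n,k\ge1$.*

*(a) For every family $\mathcal T$ and every $B$-realizable distribution on it, weight-space search from $\bar\theta$ satisfies*

$$\mathrm{err}_k\le\frac{B^2}{(n+1)\,\Delta_k^2},$$

*and $\mathrm{err}_k=0$ if $\Delta_k>B$.*

*(b) If $\mathcal T$ is closed and $\Delta_{2k}<B$, then*

$$R_k(\mathcal T,4B,n)\ge\frac1{11}\min\Big\{1,\frac{B^2}{(n+1)\,\Delta_{2k}^2}\Big\}.$$

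The proof is in Appendix C. The procedure is not told $\mathcal T$, $B$ or $k$. In this minimax sense Pass@1 and Pass@k do not compete: the same weights and the same sequence of rollouts serve every budget.

### 3.1 Scaling Laws

We consider two closed families of normalized trees.

- In $\mathcal T_m$, with $m\ge1$, the comparisons along each trace span at most $m+1$ dimensions. Different traces may use different subspaces, and length is unrestricted.
- In $\mathcal T_{H,V}$, traces have at most $H\ge2$ tokens and nodes have at most $V\ge2$ children. We write $M=H(V-1)$ and $L_k=1+\log k/\log M$.

**Corollary 3.3.** *For $B$-realizable data, search from $\bar\theta$ has the errors in the second column for every $k$. The third column holds in the range given in the fourth.*

| Family | $\mathrm{err}_k$ is at most | $R_k(\mathcal T,B,n)$ is at least | Range |
|---|---|---|---|
| $\mathcal T_m$ | $CB^2/(nk^{2/m})$ | $c\min\{1,B^2/(mnk^{2/m})\}$ | $mk^{2/m}\le cB^2$ |
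| $\mathcal T_{H,V}$ | $CB^2/(nL_k)$ | $c\min\{1,B^2/(nL_k)\}$ | $L_k\le c\min\{B^2,\sqrt H\}$ |

The proof is in Appendix D. The power law needs no assumption on the distribution of question difficulty. Its exponent is set by the number of weight directions on which one trace depends.

**Self-improvement.** For normalized trees and an exact-match verifier, these gains transfer to Pass@1. Run $k$ rollouts on each of $T$ fresh prompts, replace unsolved prompts by the one-node tree, and form a new average from the resulting pairs. Given $\bar\theta$, these pairs are i.i.d. and $B$-realizable. Greedy decoding returns any trace of cost below 1. By Proposition 3.1, the new model therefore has greedy error at most

$$\frac{B^2}{(n+1)\Delta_k^2}+\frac{B^2}{T+1}.$$

## 4 Decoding with Weight Noise

On both families, forward passes are enough. Rollout $i$ draws a standard Gaussian $g_i$ and decodes greedily under $\theta+\sigma_ig_i$, keeping the same noise for the whole trace. We set $\sigma_1=0$. For $i\ge2$ we use

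$$\sigma_i=\frac{(i/12)^{1/m}}{e\sqrt m}\ \text{ on }\mathcal T_m,\qquad \sigma_i=\frac1{\sqrt{2\log(2M)}}\ \text{ on }\mathcal T_{H,V}.$$

**Theorem 4.1 (Weight Noise).** *For every $\theta$, trace $y$ and budget $k$, the probability that the first $k$ rollouts miss $y$ is at most $Cd_\theta(y)^2k^{-2/m}$ on $\mathcal T_m$ and at most $Cd_\theta(y)^2/L_k$ on $\mathcal T_{H,V}$. Hence weight noise around $\bar\theta$ satisfies both upper bounds of Corollary 3.3.*

The proof is in Appendix D.

## 5 Limitations of Logit-Based Decoding Strategies

A procedure is *logit-based* if it computes one weight vector from the training set, by any method, and then sees the test prompt only through the shape of its tree and its logits at all nodes.

This includes temperature, top-k, nucleus and min-p sampling, as well as beam search, applied to any checkpoint or interpolation of checkpoints. When the answer is the whole trace, as for a program, it also includes the top-$k$ answer oracle.

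**Theorem 5.1 (Logits Are Not Enough).** *Let $B\ge6$ and $k\le\frac12(15/14)^H$. For every logit-based procedure there is a $B$-realizable distribution on $\mathcal T_1\cap\mathcal T_{H,2}$ for which*

$$\mathrm{err}_k\ge\frac1{11}\min\Big\{1,\frac{B^2}{72(n+1)}\Big\}.$$

On the same distributions, search and weight noise have error $O(B^2/(nk^2))$. Logits show how close each decision is, but they do not show which decisions would change together if the weights were wrong. The proof is in Appendix E.

## 6 Weight Averaging

The last checkpoint alone already supports a substantial recovery.

**Theorem 6.1 (Last Checkpoint).** *For $B$-realizable data on normalized trees, search from $\hat\theta_n$ satisfies $\mathrm{err}_k\le B^2/((n+1)\Delta_k)$. On $\mathcal T_m$ it also satisfies*

$$\mathrm{err}_k\le\frac{C\,(m+\log 2n)\,B^2}{n\,k^{2/m}}.$$

At low rank, then, the fully collapsed model retains the optimal exponent. In general it can lose information that the average keeps.

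**Theorem 6.2 (Averaging Cannot Be Dropped).** *For every $n$ there are $\mathcal T$, $B$ and $k$ with the following properties.*

1. *Search from $\bar\theta$ has $\mathrm{err}_k\le576/(n+1)$ on every $B$-realizable distribution on $\mathcal T$.*
2. *Every decoder that receives only $\hat\theta_n$ and the test tree, with all its features, has $\mathrm{err}_k\ge1/2$ on some such distribution.*

Both proofs are in Appendix F. In the construction, the dimension and trace length are exponential in $n^2$ and $k$ is doubly exponential. The theorem concerns the max-margin limit $\hat\theta_n$, and says nothing about iterates at finite training time.

## 7 Conclusion

For linear reasoning models with a margin, the optimal Pass@k error is the product of a training term $B^2/n$ and a decoding term $\Delta_k^{-2}$, in the sense of Theorem 3.2. Checkpoint averaging supplies the first and exploration in weight space supplies the second. Our results are worst-case statements for fixed features, and we have not tested the decoders on language models. Our average runs over growing datasets, which differs from interpolating two times of one training run. Extending the guarantee to that interpolation and to learned features remains open.

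## REFERENCES

Anonymous. Assessing diversity collapse in reasoning. Manuscript under double-blind review.

B. Brown et al. Large language monkeys: Scaling inference compute with repeated sampling. arXiv:2407.21787, 2024.

M. Charikar and C. Pabbaraju. A characterization of list learnability. *STOC*, 2023.

F. Chen et al. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

K. Cobbe et al. Training verifiers to solve math word problems. arXiv:2110.14168, 2021.

X. Dang, C. Baek, K. Wen, Z. Kolter, and A. Raghunathan. Weight ensembling improves reasoning in language models. arXiv:2504.10478, 2025.

N. Dufour et al. Rethinking neural thickets without weight perturbations. arXiv:2610.40649, 2026.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

A. Gammerman, V. Vovk, and V. Vapnik. Learning by transduction. *UAI*, 1998.

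N. Joshi et al. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.

J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. *J. Funct. Anal.*, 1993.

E. Lawler. A procedure for computing the K best solutions to discrete optimization problems and its application to the shortest path problem. *Management Science*, 1972.

N. Levi. Learning shrinks the hard tail: Training-dependent inference scaling in a solvable linear model. arXiv:2601.03764, 2026.

Y. Li and P. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 2002.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

A. Mousavi-Hosseini and M. A. Erdogdu. Post-training with policy gradients: Optimality and the base model barrier. arXiv:2603.06957, 2026.

A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. AMS*, 1986.

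M. Plappert et al. Parameter space noise for exploration. *ICLR*, 2018.

*Sampling a language model by perturbing its weights.* arXiv:2612.27227, 2026.

R. Schaeffer et al. How do large language monkeys get their power (laws)? *ICML*, 2025.

D. Soudry et al. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

V. Vapnik. *Statistical Learning Theory*. Wiley, 1998.

M. Wortsman et al. Model soups. *ICML*, 2022.

## A Literature Review

### A.1 Pass@k Guarantees and Scaling Laws

The closest work is Mousavi-Hosseini & Erdogdu (2026), whose margin model we adopt. They obtain Pass@1 error $\tilde O(B^2/n)$, and their likelihood-quantile bound for SGD corresponds to Pass@k error $\tilde O(HB^2/(n\log k))$. They also describe an exponential barrier to improving on the base model with outcome rewards. Theorem 5.1 is a barrier of a similar kind for logit-based procedures. Our upper bounds use access to the features or the weights.

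Chen et al. (2025) bound coverage of stochastic demonstrators, a case we do not treat, and analyze decoding with test-time training. Joshi et al. (2025) give Pass@k bounds for finite classes with arbitrary correct demonstrations. In both, the gain is logarithmic in $k$. Predicting with $k$ guesses is known as list learning (Charikar & Pabbaraju, 2023).

Power laws in $k$ were observed by Brown et al. (2024). Schaeffer et al. (2025) and Levi (2026) derive them from heavy-tailed question difficulty.

### A.2 Decoders and Proof Techniques

Weight averaging (Wortsman et al., 2022) and weight noise (Plappert et al., 2018; arXiv:2612.27227) are existing methods. Our contribution for them is the analysis. Dufour et al. (2026) report that a fixed random logit bias recovers the gains of weight perturbation in their experiments. Theorem 5.1 shows that it cannot do so in the worst case.

Scoring a candidate by how hard it is to fit goes back to Gammerman et al. (1998), and our enumeration resembles that of Lawler (1972). The telescoping in Proposition 3.1 is standard for online max-margin learning (Li & Long, 2002). Lemma D.1 uses a Gaussian shift argument as in Kuelbs & Li (1993). Theorem 6.1 adapts classical leave-one-out and double-sample arguments (Vapnik, 1998). Theorem 6.2 plants one bad solution per training set, in the spirit of Feldman (2016).

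## B SEARCH AND AVERAGING

**Proof of Proposition 2.1.** Costs do not decrease along a path, so $S=\{s:d_\theta(s)\le d_\theta(y)\}$ is a rooted subtree with $y$ as a leaf. While $y$ is unvisited, the first unvisited node on the path to $y$ is an admissible start and lies in $S$. Hence each of the first $k$ rollouts starts in $S$.

A rollout takes cheapest children, so it stays in $S$ until it reaches a leaf of $S$. That leaf was previously unvisited, because it lies at or below an unvisited start. The $k$ rollouts thus reach $k$ distinct leaves of $S$, none equal to $y$. Together with $y$, these are $k+1$ pairwise incomparable nodes. □

**Proof of Proposition 3.1.** The point $\hat\theta_t$ is the projection of $0$ onto the closed convex set $\bigcap_{i\le t}K(y_i)$. Every $w$ in that set therefore satisfies

$$\langle\hat\theta_t,w-\hat\theta_t\rangle\ge0,\qquad\text{and so}\qquad\|w\|^2\ge\|\hat\theta_t\|^2+\|w-\hat\theta_t\|^2.\tag{1}$$

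Taking $w=\theta^*$ gives the two distance bounds, which pass to $\bar\theta$ by convexity.

Draw one more pair $(x_{n+1},y_{n+1})$. Taking $w=\hat\theta_{t+1}\in K(y_{t+1})$ in (1) gives

$$d_{\hat\theta_t}(y_{t+1})^2\le\|\hat\theta_{t+1}\|^2-\|\hat\theta_t\|^2 .$$

The pair $(x_{t+1},y_{t+1})$ is independent of $\hat\theta_t$. Summing and taking expectations yields $\sum_{t=0}^n\mathbb E\,d_{\hat\theta_t}(y)^2\le B^2$. The claim follows because $\theta\mapsto d_\theta(y)^2$ is convex. □

## C MINIMAX PASS@K

### C.1 Unseen Prompts

**Lemma C.1.** *Give each of $J\ge1$ prompt types probability $p=1/\max\{J,n+1\}$, and put the remaining mass on the one-node tree. With probability at least $e^{-1}\min\{1,J/(n+1)\}$, the test prompt has one of the $J$ types and that type is absent from the training set.*

*Proof.* The probability is $Jp(1-p)^n$, and $(1-p)^n\ge(1-\frac1{n+1})^n\ge e^{-1}$. □

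### C.2 Main Theorem

**Proof of Theorem 3.2(a).** Since $\|\bar\theta\|\le B$, a miss implies $d_{\bar\theta}(y)\ge\Delta_k$. Apply Markov's inequality and Proposition 3.1. Also $d_{\bar\theta}(y)\le\|\bar\theta-\theta^*\|\le B$ almost surely, so there are no misses if $\Delta_k>B$. □

**Proof of Theorem 3.2(b).** Fix $\Delta\in(\Delta_{2k},B]$. There are a tree $x\in\mathcal T$, a center $\theta$ with $\|\theta\|\le B$, incomparable nodes $s_0,\dots,s_{2k}$, and weights $w_j\in K(s_j)$ with $\|w_j-\theta\|\le\Delta$. Prune $x$ so that every $s_j$ is a leaf.

**Step 1.** We find $b$ and $u_j\perp b$ with

$$b+u_j\in K(s_j),\qquad\|b\|\le\tfrac32B,\qquad\|u_j\|\le3\Delta .$$

If $\|\theta\|\le2\Delta$, take $b=0$ and $u_j=w_j$. Otherwise write $w_j=t_j\theta+z_j$ with $z_j\perp\theta$. Then $t_j\in[\frac12,\frac32]$ and $\|z_j\|\le\Delta$. Multiplying $w_j$ by $3/(2t_j)\in[1,3]$ keeps it in $K(s_j)$. So we may take $b=\frac32\theta$ and $u_j=3z_j/(2t_j)$.

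**Step 2.** Let $E$ be the finite-dimensional span of $b$, the $u_j$ and the features of $x$. Put $J=\lfloor B^2/\Delta^2\rfloor\ge B^2/(2\Delta^2)$. Choose isometries $U_1,\dots,U_J$ that fix $b$ and map $E\cap b^\perp$ to mutually orthogonal subspaces. Draw $j(1),\dots,j(J)$ independently and uniformly from $\{0,\dots,2k\}$, and set

$$\theta^*=b+\sum_{i=1}^JU_iu_{j(i)} .$$

Then $\|\theta^*\|^2\le\frac94B^2+9B^2\le(4B)^2$. For $\psi\in E$ we have $\langle\theta^*,U_i\psi\rangle=\langle b+u_{j(i)},\psi\rangle$. Thus $\theta^*$ certifies the leaf $s_{j(i)}$ of the prompt $U_ix\in\mathcal T$.

**Step 3.** Use these $J$ prompts as the types in Lemma C.1. The one-node tree is in $\mathcal T$ by pruning. If the test type $i$ is unseen, then $j(i)$ is uniform given all that the procedure observes. Its $k$ outputs then miss with probability at least $1/2$. The error averaged over $\theta^*$ is therefore at least

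$$\frac1{4e}\min\Big\{1,\frac{B^2}{(n+1)\Delta^2}\Big\}.$$

Some choice of $\theta^*$ has at least this error. Let $\Delta\downarrow\Delta_{2k}$ and use $4e<11$. □

## D SCALING LAWS AND WEIGHT NOISE

### D.1 Gaussian Mass of a Trace

Let $G(s)=\{w:\langle w,\psi\rangle>0\text{ for all }\psi\in\Psi(s)\}$. Greedy decoding under any $w\in G(s)$ passes through $s$, and incomparable nodes have disjoint sets $G$. In a normalized tree, $d_\theta(s)<1$ implies $\theta\in G(s)$. In particular, $\Delta_k\ge1$ for normalized families. Only the projection of the noise onto the finite-dimensional span of the features matters.

**Lemma D.1.** *Let $\Delta=d_\theta(s)<\infty$.*

1. *On $\mathcal T_m$, if $R\ge\max\{1,\Delta\}$ and $\sigma=R/\sqrt m$, then $\Pr(\theta+\sigma g\in G(s))\ge\frac16(eR)^{-m}$.*
2. *On $\mathcal T_{H,V}$, if $\sigma^{-2}=2\log(2M)$, then $\Pr(\theta+\sigma g\in G(s))\ge\frac12(2M)^{-\Delta^2}$.*

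*Proof.* We may assume $\Psi(s)\neq\emptyset$. Let $w\in K(s)$ be nearest to $\theta$. For any symmetric set $A$,

$$\Pr(\sigma g\in v+A)=e^{-\|v\|^2/(2\sigma^2)}\,\mathbb E\big[\mathbf 1\{\sigma g\in A\}\cosh(\langle v,g\rangle/\sigma)\big]\ge e^{-\|v\|^2/(2\sigma^2)}\Pr(\sigma g\in A).\tag{2}$$

*Part 1.* Project all vectors onto the span of $\Psi(s)$. Write $\theta+\sigma g-w=t\,w/\|w\|+z$ with $z\perp w$. If $t\ge0$ and $\|z\|<1$, then $\langle\theta+\sigma g,\psi\rangle\ge1-\|z\|>0$ for all $\psi\in\Psi(s)$. These two events are independent.

Let $a$ and $v$ be the components of $w-\theta$ along $w$ and orthogonal to it, so that $a^2+\|v\|^2\le\Delta^2$. The inequality $(\alpha+u)^2/2\le\alpha^2+u^2$ gives

$$\Pr(t\ge0)=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(a/\sigma+u)^2/2}\,du\ge\frac{e^{-a^2/\sigma^2}}{\sqrt8}.$$

The vector $z$ lies in at most $m$ dimensions. Shrinking a centered ball in $\mathbb R^m$ by a factor $R\ge1$ reduces its Gaussian mass by a factor of at most $R^m$, and $\Pr(\chi_m^2<m)\ge\frac12$. By (2),

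$$\Pr(\|z\|<1)\ge e^{-\|v\|^2/(2\sigma^2)}\Pr(\chi_m^2<m/R^2)\ge\tfrac12R^{-m}e^{-\|v\|^2/(2\sigma^2)}.$$

Multiply the two bounds and use $\Delta^2/\sigma^2\le m$.

*Part 2.* Let $A=\{z:|\langle z,\psi\rangle|<1\text{ for all }\psi\in\Psi(s)\}$, so that $w+A\subset G(s)$. A union bound gives $\Pr(\sigma g\notin A)\le Me^{-1/(2\sigma^2)}=\frac12$. Apply (2) with $v=w-\theta$. □

### D.2 Proof of Corollary 3.3

**Upper bounds.** Suppose $k+1$ incomparable nodes have cost at most $\Delta$. Then $\Delta\ge1$, and their disjoint sets $G$ have total Gaussian mass at most 1. Lemma D.1 gives $k+1\le6(e\Delta)^m$ on $\mathcal T_m$. On $\mathcal T_{H,V}$ it gives $2\sqrt k\le k+1\le2M^{2\Delta^2}$. Hence

$$\Delta_k\ge\frac{k^{1/m}}{6e}\ \text{ on }\mathcal T_m,\qquad\Delta_k^2\ge\max\Big\{1,\frac{\log k}{4\log M}\Big\}\ge\frac{L_k}5\ \text{ on }\mathcal T_{H,V}.\tag{3}$$

Now apply Theorem 3.2(a).

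**Lower bounds.** We apply Theorem 3.2(b) with $B'=B/4$ in place of $B$. It suffices to bound the corresponding $\Delta_{2k}$ from above.

For $\mathcal T_m$, let $q=\lceil(2k+1)^{1/m}\rceil\le4k^{1/m}$. In the stated range, $4q\sqrt m<B'$. Consider the $q^m$ weight vectors

$$B'e_0+\sum_{j=1}^mp_je_j,\qquad p_j\in\{4,8,\dots,4q\}.$$

Build a tree that finds each $p_j$ in turn by binary search, with thresholds $t\in\{6,10,\dots,4q-2\}$. The child "above $t$" has feature $\frac12(e_j-(t/B')e_0)$, and its sibling has feature $0$. This tree lies in $\mathcal T_m$. Each weight vector certifies its own leaf because $|p_j-t|\ge2$. Centering at $B'e_0$ gives $\Delta_{2k}\le4q\sqrt m\le16\sqrt m\,k^{1/m}$.

For $\mathcal T_{H,V}$, let $r=\lceil2\log(2k+1)/\log M\rceil\le5L_k$. In the stated range, $r\le\sqrt H$. At each position $h$, give one default token the feature $e_0/\sqrt2$ and each other token $v$ the feature $e_{h,v}/\sqrt2$. A trace with exactly $r$ non-default tokens is certified by $\sqrt2e_0+2\sqrt2\sum e_{h,v}$, where the sum runs over those tokens. This vector has squared norm $2+8r$. The number of such traces is

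$$\binom Hr(V-1)^r\ge(M/r)^r\ge M^{r/2}\ge2k+1 .$$

Centering at $0$ gives $\Delta_{2k}^2\le50L_k$, which is below $B'^2$ in the stated range. □

### D.3 Proof of Theorem 4.1

Let $\Delta=d_\theta(y)$. If $\Delta<1$, the first rollout returns $y$. So assume $1\le\Delta<\infty$.

On $\mathcal T_m$, put $i_0=12(e\Delta)^m$. For $i\ge i_0$, Lemma D.1 applies with $R=(i/12)^{1/m}/e$, and rollout $i$ succeeds with probability at least $2/i$. By independence, the miss probability is at most

$$\exp\Big(-\sum_{i_0\le i\le k}\frac2i\Big)\le\min\Big\{1,\Big(\frac{2i_0}k\Big)^2\Big\}\le\Big(\frac{2i_0}k\Big)^{2/m}\le\frac{(24e)^2\Delta^2}{k^{2/m}}.$$

On $\mathcal T_{H,V}$, if $\Delta^2\ge\log k/(4\log M)$, then $5\Delta^2/L_k\ge1$ and the bound is trivial. Otherwise each noisy rollout succeeds with probability at least $1/(2\sqrt k)$. The miss probability is then at most

$$\exp\Big(-\frac{k-1}{2\sqrt k}\Big)\le\frac C{1+\log_2k}\le\frac{C\Delta^2}{L_k}.$$

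The last assertion of the theorem follows from Proposition 3.1. □

## E LOGIT-BASED DECODERS

**Proof of Theorem 5.1.** Let $A=[-4,-1]\cup[1,4]$ and $J=\lfloor B^2/36\rfloor\ge B^2/72$. Use $J$ types as in Lemma C.1. A prompt of type $j$ is a complete binary tree of depth $H$. It has its own independent uniform draws $a_1,b_1,\dots,a_H,b_H$ from $A$. At depth $h$, token $+$ has feature $(a_he_{j,1}+b_he_{j,2})/6$ and token $-$ has feature $0$. These trees lie in $\mathcal T_1\cap\mathcal T_{H,2}$.

Let $\theta^*=6\sum_je_{j,\iota(j)}$, with the $\iota(j)$ independent and uniform in $\{1,2\}$. Then $\|\theta^*\|\le B$. On type $j$, it certifies the trace $(\operatorname{sign}a_h)_h$ if $\iota(j)=1$ and the trace $(\operatorname{sign}b_h)_h$ if $\iota(j)=2$.

Condition on the training set, the learned weights $\theta$, and an unseen test type $j$. By symmetry, assume $|\theta_{j,2}|\le|\theta_{j,1}|$. With probability $1/2$ we have $\iota(j)=2$, and we condition on this too. The logits are functions of $z_h=a_h+\tau b_h$, where $\tau=\theta_{j,2}/\theta_{j,1}\in[-1,1]$. If both coordinates vanish, take $\tau=0$.

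Consider guessing $\operatorname{sign}b_h$ from $z_h$, even with $|b_h|$ revealed. The two equally likely laws of $z_h$ are uniform on translates of $A$ at distance $s=2|\tau b_h|$. Their supports overlap in length

$$2(3-s)_++(3-|s-5|)_+,$$

which is at least 1 for $0\le s\le7$. In that case every guess errs with probability at least $\frac12\cdot\frac16$. Since $\Pr(|b_h|\le\frac72)=\frac56$, the Bayes error is at least $\frac5{72}>\frac1{15}$.

The steps are independent. Any list of $k$ traces computed from $z$ therefore contains $y$ with probability at most

$$k\,\mathbb E\max_{y'}\Pr(y=y'\mid z)\le k\,(14/15)^H\le\tfrac12 .$$

By Lemma C.1, the error averaged over $\theta^*$ is at least $\frac1{4e}\min\{1,J/(n+1)\}$. Some $\theta^*$ has at least this error. □

## F THE LAST CHECKPOINT

### F.1 Proof of Theorem 6.1

**General bound.** Let $\theta$ be the max-margin solution on $n+1$ examples. The KKT conditions give $\theta=\sum_iv_i$ with $v_i=\sum_{\psi\in\Psi(y_i)}\alpha_{i,\psi}\psi$. Here $\alpha_{i,\psi}\ge0$, and $\alpha_{i,\psi}>0$ only if $\langle\theta,\psi\rangle=1$. Put $A_i=\sum_\psi\alpha_{i,\psi}$. Then $\|v_i\|\le A_i$ and $\sum_iA_i=\|\theta\|^2\le B^2$.

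Let $\theta'$ be the solution without example $i$. By (1), $\langle\theta',\theta-\theta'\rangle\ge0$. For $j\neq i$ we have $\langle v_j,\theta-\theta'\rangle\le0$, because $\theta'\in K(y_j)$. Therefore

$$\|\theta-\theta'\|^2\le\langle\theta,\theta-\theta'\rangle\le\langle v_i,\theta-\theta'\rangle\le A_i\|\theta-\theta'\|,$$

so $d_{\theta'}(y_i)\le A_i$. Exchangeability gives $\mathbb E\,d_{\hat\theta_n}(y)\le B^2/(n+1)$. Apply Markov's inequality and Proposition 2.1.

**Low rank.** Let $t=k^{1/m}/(6e)$. By (3), a miss implies $d_{\hat\theta_n}(y)\ge t$. This cost is at most $B$, so we may assume $t\le B$.

Fix $2n$ examples and split them at random into training and test halves. Let $P_i$ project onto the span of $\Psi(y_i)$, and put $\nu(w)=\max_i\|P_iw\|$. Each map $w\mapsto d_w(y_i)$ is 1-Lipschitz for the seminorm $\nu$. Gaussian concentration gives $\mathbb E\,\nu(g)\le\sqrt{m+1}+\sqrt{2\log2n}$.

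We use the dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986). For any seminorm $\nu$ in finite dimension, the Euclidean ball of radius $B$ is covered by $\exp(C(B\,\mathbb E\nu(g)/\epsilon)^2)$ balls of $\nu$-radius $\epsilon$. Apply it in the span of the $2n$ examples' comparisons, with $\epsilon=t/3$. This gives $\mathcal N$ centers, where $\log\mathcal N\le CB^2(m+\log2n)/t^2$.

For a center $w$, let $I_w=\{i:d_w(y_i)>t/2\}$. If $\nu(\hat\theta_n-w)\le t/3$, then $I_w$ avoids the training half and contains every test index with $d_{\hat\theta_n}(y_i)\ge t$. A fixed set of at least $j$ indices avoids the training half with probability at most $2^{-j}$. The expected number of such test indices is thus at most

$$\sum_{j\ge1}\min\{1,\mathcal N2^{-j}\}\le\log_2\mathcal N+2 .$$

Dividing by $n$ proves the bound. □

### F.2 Proof of Theorem 6.2

**Setup.** Let $N=4(n+1)^2$, $Q=\{\pm1\}^N$, $r=2^N$ and $k=2^{r/4-2}$. Weights lie in $\mathbb R^Q\times\mathbb R^N$. For $S\subset[N]$, put $\chi_S(a)=\prod_{i\in S}a_i$, and write $\chi=\chi_{[N]}$. For $|S|=n$, define

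$$\theta^*=(3\chi,0),\qquad\theta_S=\big(\chi\cdot(1+\chi_S),\ \mathbf 1_S\big).$$

Set $B=\|\theta^*\|=3\sqrt r$ and $L=\|\theta_S\|^2=2r+n$. Then $\langle\theta^*,\theta_S\rangle=3r\ge L$, and $\langle\theta_S,\theta_T\rangle\ge0$ for all $S,T$ of size $n$.

For each $i\in[N]$ we build a prompt $x_i$ in two phases. Children are identified by their features.

1. *Reading.* For each of the $r/2$ edges $\{a,a'\}$ of $Q$ in direction $i$, there is a step whose two children have features $e_a$ and $e_{a'}$. The correct child is the endpoint with $\chi=1$.
2. *Checking.* After the correct reading, there is one step for each $S\ni i$ of size $n$. Its incorrect child is a leaf with feature $0$. Its correct child has feature
$$\psi_{i,S}=\theta_S/L+(0,\ ne_i-\mathbf 1_S).$$

Any other reading differs from the correct one by a permutation of $Q$ that swaps the endpoints of some edges in direction $i$. Below that reading we attach the checking phase with this permutation applied to its features. The tree $x_i$ is then invariant under all such swaps.

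The vector $\theta^*$ certifies the correct trace of every $x_i$. Prompts are drawn uniformly from $x_1,\dots,x_N$. For each permutation $\pi$ of $Q$, let $\mathcal D_\pi$ be this distribution with $\pi$ applied to all features. It is $B$-realizable. Let $\mathcal T=\{\pi x_i\}$.

**Step 1: the last checkpoint.** Take $\pi$ to be the identity, and suppose that the training prompts have $n$ distinct indices, forming a set $T$. We claim that $\hat\theta_n=\theta_T$.

For $i\in T$, the function $\chi_T$ changes sign across every edge in direction $i$. So $\theta_T$ wins each reading step by 2. In the checking steps,

$$\langle\theta_T,\psi_{i,S}\rangle=\langle\theta_T,\theta_S\rangle/L+n-|S\cap T|\ge1 .$$

Thus $\theta_T$ is feasible. Also $\sum_{i\in T}\psi_{i,T}=n\theta_T/L$, so every feasible $w$ has $\langle w,\theta_T\rangle\ge\|\theta_T\|^2$. The claim follows from Cauchy–Schwarz. Under $\mathcal D_\pi$, the checkpoint is $\pi\theta_T$.

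**Step 2: no decoder succeeds.** Draw $\pi$ uniformly. With probability at least $7/8$, the $n$ training indices and the test index $i$ are all distinct. Condition on these indices.

Since $i\notin T$, the vector $\theta_T$ vanishes at both endpoints of $r/4$ of the edges in direction $i$. Let $\Gamma$ be the group generated by the swaps of those edges. For $\gamma\in\Gamma$, replacing $\pi$ by $\pi\gamma$ leaves the decoder's input $(\pi\theta_T,\pi x_i)$ unchanged. The $2^{r/4}$ choices of $\gamma$ are equally likely and give distinct correct traces.

A list of $k$ traces therefore succeeds with probability at most $1/4$. For some $\pi$, the error is at least $\frac78\cdot\frac34>\frac12$.

**Step 3: the average succeeds.** Fix any $\theta$ and any tree in $\mathcal T$. On each edge, call an endpoint with the larger $\theta$-value *preferred*, breaking ties arbitrarily. Certifying the other endpoint requires squared distance at least $1/2$ on those two coordinates.

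The edges are disjoint, so a node with $d_\theta^2\le r/64$ makes at most $r/32$ non-preferred choices. Each checking phase has at most $r$ nodes. With $H_2$ denoting binary entropy, the number of such nodes is at most

$$2r\sum_{j\le r/32}\binom{r/2}j\le2r\,2^{(r/2)H_2(1/16)}\le2r\,2^{0.17r}\le k,$$

where we used $r\ge2^{16}$. Hence $\Delta_k^2\ge r/64$. Theorem 3.2(a) now gives $\mathrm{err}_k\le576/(n+1)$. □
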